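# Optimal Regularity and Persistent Singularities for Sylvester-like Obstacle Problems with Well-Separated Fractional Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the free boundary problem behind the linear matrix equation complementarity problem

$$X\ge 0,\quad W=AX+XB-F\ge 0\quad\text{and}\quad\langle X,W\rangle=0.\tag{1}$$

Zheng [16] solves (1) by projection and ADI iterations. In his application, $A$ and $B$ discretize fractional derivatives of orders $\alpha$ and $\beta$ in an American option model with two independent assets. The stationary continuous problem is

$$w\ge0,\quad \mathcal Lw-f\ge0\quad\text{and}\quad w(\mathcal Lw-f)=0\quad\text{in }\mathbf R^2,\qquad \mathcal L=r+\mathcal H+\mathcal V.\tag{2}$$

Here $r>0$, $\mathcal H$ is a stable operator of order $\alpha$ in $x$, $\mathcal V$ is one of order $\beta$ in $y$, and $f\in C_b^2(\mathbf R^2)$. A smooth obstacle can be absorbed into $f$. On a tensor grid, $\mathcal L$ becomes a Kronecker sum and (2) becomes (1).

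For the fractional Laplacian of order $2s$, the optimal regularity in the obstacle problem is $C^{1+s}$ [7], and in the plane all free boundary points are generically regular [8]. The exponent $1+s$ is also optimal for symmetric stable kernels comparable to the isotropic one [6, 11], and for kernels with sufficient integrability on the sphere [14]. These operators have the same order in every direction. For different orders, Hölder estimates for the linear equation are available [9], but we know of no sharp result for (2). The results for equal orders suggest $C^{1+\alpha/2}$ regularity in $x$ and $C^{1+\beta/2}$ regularity in $y$.

We show that this prediction fails when the orders are well separated, and we find the correct exponent there. For symmetric operators with $1<\alpha<2$ and $2/\beta+1>5/\alpha$, the optimal regularity is

$$C^{1+\alpha/2}\ \text{in }x,\qquad C^{1+\frac\beta2\left(1-\frac1\alpha\right)}\ \text{in }y.$$

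For $2\beta<\alpha<1$, the solution need not even be differentiable. The loss occurs at a sharp tip of the contact set, and it persists under small perturbations within a class of monotone data. For $\alpha>1$ we also determine exactly when the underlying one-sided estimate can be improved. For the spatial operator of [16], the threshold is $\alpha-\beta=\frac12$. We do not determine the optimal exponent below the threshold, and we do not treat finite maturity.

Assume throughout that $0<\beta\le\alpha<2$ and $\alpha\ne1$. The symbol of $\mathcal H$ is

$$\Psi_1(\xi)=b_1|\xi|^\alpha\Big(1-i\chi_1\operatorname{sgn}\xi\,\tan\frac{\pi\alpha}2\Big)-ia_1\xi,\qquad b_1>0,\quad|\chi_1|\le1.$$

The symbol of $\mathcal V$ has the same form, with parameters $\beta,b_2,\chi_2,a_2$. A component of order at most 1 is assumed to have no skewness or drift term. The operators $-\mathcal H$ and $-\mathcal V$ generate independent Lévy processes $Z^1$ and $Z^2$. With $Z=(Z^1,Z^2)$, the solution of (2) is the optimal stopping value

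$$w(z)=\sup_\tau \mathbf E_z\int_0^\tau e^{-rt}f(Z_t)\,dt,\qquad z=(x,y).\tag{3}$$

Denote the contact set by $K=\{w=0\}$, and put $d(z)=\max(|x|^\alpha,|y|^\beta)$. Denote

$$p=\mathbf P_0(Z_1^2-a_2<0),\qquad h=p\Big(1-\frac1\alpha\Big)_+,\qquad\theta=\beta h,\qquad\kappa=\frac1\beta+h-\frac2\alpha.\tag{4}$$

Then $0<p<1$, $h<\frac12$ and $\theta<1$. In the symmetric case $p=\frac12$.

**Theorem 1** *Let $\alpha>1$ and $M=\|f_y\|_{C^1}$. Then $w_y$ exists everywhere and*

$$w_y(z)\le CM\,d(z-z_0)^h\qquad(z\in\mathbf R^2,\ z_0\in K).\tag{5}$$

*Moreover, $|w_y(z)-w_y(z')|\le CM\,d(z-z')^{h_0}$ with $h_0=\min(p,1-p)(1-1/\alpha)$.*

To describe data for which (5) is sharp, take $f_*\in C_b^2$ with $\partial_sf_*(x,s)>0$, and let $q(\cdot,s)=(r+\mathcal H)^{-1}f_*(\cdot,s)$. Suppose that the one-dimensional contact set disappears nondegenerately at $s=0$:

$$q(0,0)=0,\qquad q_{xx}(0,0)>0,\qquad\inf_{|x|\ge\delta}q(x,0)>0\quad\text{for all }\delta>0.\tag{6}$$

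A smooth example is $f_*=(r+\mathcal H)\frac{x^2}{1+x^2}+r\tanh s$.

**Theorem 2** *Let $\kappa>0$ and let $f_*$ be as above. There is $\varepsilon_0>0$ with the following property. Suppose that*

$$f(x,y)=\tilde f(x,\varepsilon y),\qquad 0<\varepsilon<\varepsilon_0,\qquad\|\tilde f-f_*\|_{C^2}<\varepsilon_0,\qquad\partial_s\tilde f>0.$$

*Then $K$ has a highest point $z_0=(x_0,y_0)$, and $w(x_0,y)=0$ for $y\le y_0$. With positive constants depending on $f$,*

$$cs^{1+\theta}\le w(x_0,y_0+s)\le Cs^{1+\theta}\quad\text{for small }s>0,\tag{7}$$

*and $(x-x_0)^2\le C(y_0-y)^{1+\theta}$ on $K$ near $z_0$.*

Thus, for $\alpha>1$, no disc contained in $K$ has $z_0$ on its boundary. For $\alpha<1$, the solution has a kink at $z_0$. Adding a small constant to $f$ does not remove the singularity. After rescaling $y$, a small $\varepsilon$ means that the second process has small amplitude.

**Theorem 3** *Let $\alpha>1$. There are $\eta,C>0$ such that*

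$$w_y(z)\le C\|f\|_{C^2}\,d(z-z_0)^{h+\eta}\tag{8}$$

*for all $f\in C_b^2$, $z\in\mathbf R^2$ and $z_0\in K$ if and only if $\kappa<0$.*

**Theorem 4** *Let $\mathcal L=r+(-\partial_x^2)^{\alpha/2}+(-\partial_y^2)^{\beta/2}$.*

*(i) If $\alpha>1$ and $2/\beta+1>5/\alpha$, then $w$ is uniformly $C^{1+\alpha/2}$ in $x$ and uniformly $C^{1+\frac\beta2(1-\frac1\alpha)}$ in $y$.*

*(ii) If $2\beta<\alpha<1$, then $w$ is uniformly $C^{1+\alpha/2}$ in $x$ and Lipschitz in $y$, but it need not be differentiable in $y$.*

*None of these exponents can be increased, even for $f\in C_b^\infty$.*

Several ingredients come from earlier work. The link between smooth fit and hitting probabilities is classical [1, 10]. Combining semiconvexity with a slit domain is familiar from the thin obstacle problem [2]. Isozaki [12] used fluctuation identities to study half-line hitting by planar stable processes. Lemma 3 uses the blow-up normalization of [6], and Lemma 4 follows the pattern of boundary Harnack arguments [4]. The main new step is inequality (16) below. It carries uniform convexity in $x$ from large scales down to the top of the contact set.

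First, we collect some basic facts. The entrance time $\tau_K$ of $K$ is optimal in (3). The usual martingale properties [13, Chapter I] show that $\mathcal Lw-f$ is a nonnegative measure supported on $K$. By (3), $w$ is bounded and Lipschitz. Set

$$v(z)=\mathbf E_z\int_0^{\tau_K}e^{-rt}f_y(Z_t)\,dt.$$

Then $|v|\le CM$, and $v=0$ on $K$. Using the optimal stopping rule for $z$ at translated starting points gives $D^2w\ge-C\|f\|_{C^2}I$ and

$$w(x,y+s)\ge w(x,y)+s\,v(x,y)-CMs^2.\tag{9}$$

Hence $v=w_y$ almost everywhere on each vertical line. For stopping times $S\le\tau_K$, the strong Markov property gives

$$v(z)=\mathbf E_z\Big[\int_0^Se^{-rt}f_y(Z_t)\,dt+e^{-rS}v(Z_S)\Big].\tag{10}$$

Let $Q_R=\{d<R\}$, and let $\sigma_R$ be its exit time. Let $\mathbf e_\lambda$ be an independent exponential time of rate $\lambda$, and write $\mathbf e=\mathbf e_1$.

Measuring $(t,x,y)$ in the units $(R,R^{1/\alpha},R^{1/\beta})$, with $R\le1$, preserves the stable parts of $Z$ and reduces its drifts. We call this *dilation*. Our constants are uniform under reduction of the drifts.

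Apply Dynkin's formula to a smooth function equal to 0 on $Q_{R/2}$ and to 1 outside $Q_R$. For every stopping time $S$, this gives

$$\mathbf P_z(\sigma_R\le S)\le CR^{-1}\mathbf E_z[S\wedge\sigma_R]\qquad(R\le1,\ z\in Q_{R/2}).\tag{11}$$

We also use $\mathbf E_z\sigma_R\le CR$. The stable densities are smooth and positive. At time 1, the density of $Z^1$ and its derivatives are $O((1+|x|)^{-1-\alpha})$, and likewise for $Z^2$.

Let $T$ be the entrance time of the slit $\Sigma=\{0\}\times(-\infty,0]$, and let $U_\lambda(z)=\mathbf P_z(T>\mathbf e_\lambda)$. This function is nondecreasing in $y$.

**Lemma 1** *Let $\alpha>1$, $\lambda\ge1$ and $R\le1$. Then*

*(a) $U_\lambda(z)\le C(\lambda d(z))^h$, and $U_\lambda(x,y)\le C(\lambda|x|^\alpha)^h$ if $y\le0$;*

*(b) $U_\lambda(0,y)\ge c(\lambda y^\beta)^h$ for $0<y\le\lambda^{-1/\beta}$;*

*(c) $\mathbf P_z(\sigma_R\le T)\le C(d(z)/R)^h$.*

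*Proof.* Let $u_\lambda$ be the resolvent density of $Z^1$. Fourier inversion gives $u_\lambda(0)\asymp\lambda^{1/\alpha-1}$ and $|u_\lambda(x)-u_\lambda(0)|\le C|x|^{\alpha-1}$ for $\lambda\ge1$. By [3, Chapters II and V], the inverse local time $\Gamma$ of $Z^1$ at zero has Laplace exponent $\Phi(\lambda)=1/u_\lambda(0)$. The hitting time $T_0$ of zero satisfies $\mathbf E_xe^{-\lambda T_0}=u_\lambda(-x)/u_\lambda(0)$. Therefore

$$\mathbf P_x(T_0>t)\le C(|x|^\alpha/t)^{1-1/\alpha}\qquad(t\le1).\tag{12}$$

By dilation, it suffices to prove (a) and (b) for $\lambda=1$. Start $Z$ at the origin and put

$$I=-\inf\{Z_t^2:\ t\le\mathbf e,\ Z_t^1=0\}.$$

Then $\mathbf P(I<y)\le U_1(0,y)\le\mathbf P(I\le y)$.

The process $l\mapsto Z^2_{\Gamma_l}$, killed when $\Gamma_l>\mathbf e$, is a killed Lévy process. Its infimum is $-I$, because $Z^2$ is almost surely continuous at the endpoints of the excursions of $Z^1$. The Wiener–Hopf formula [3, Theorem VI.5] therefore reads

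$$-\log\mathbf Ee^{-sI}=\int_0^\infty\mathbf E\big(1-e^{sZ^2_t}\big)_+\,H(dt),\qquad H(dt)=e^{-t}\int_0^\infty\mathbf P(\Gamma_l\in dt)\frac{dl}l.$$

Frullani's formula gives

$$\int(1-e^{-\lambda t})\,H(dt)=\log\frac{\Phi(1+\lambda)}{\Phi(1)}=\Big(1-\frac1\alpha\Big)\log\lambda+O(1)\qquad(\lambda\ge1).$$

In particular $H([1,\infty))\le C$. Subtracting the identities for $\lambda$ and $2\lambda$ shows that $H$ has bounded mass on each dyadic interval of $(0,1]$.

Take $\lambda=s^\beta\ge1$ and $t\le1$. If $\lambda t\le1$, then both $\mathbf E(1-e^{sZ_t^2})_+$ and $p(1-e^{-\lambda t})$ are $O((\lambda t)^{1/2})$. If $\lambda t\ge1$, they differ by at most $C(\lambda t)^{-1/\beta}+C|a_2|t^{1-1/\beta}$, since the density of $Z_t^2$ is at most $Ct^{-1/\beta}$. These errors have bounded integral against $H$. Hence

$$\mathbf Ee^{-sI}\asymp s^{-\theta}\qquad(s\ge1).$$

Taking $s=1/y$ gives $\mathbf P(I\le y)\le Cy^\theta$. Taking $s=N/y$ then gives

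$$cN^{-\theta}y^\theta\le\mathbf P(I<y)+Cy^\theta\sum_{j\ge0}2^{j\theta}e^{-2^jN}.$$

A large fixed $N$ proves (b).

For general $z$, stop at $T_0$ and use $\mathbf E_0|Z_t^2|^\theta\le Ct^h$ for $t\le1$. This gives

$$U_1(z)\le C|y|^\theta+C\,\mathbf E_x(T_0\wedge1)^h\le Cd(z)^h,$$

by (12) and $h<1-1/\alpha$. Monotonicity in $y$ completes (a).

By (a), $\mathbf P_z(T>t)\le C(d(z)/t)^h$ for $t\le1$. Now (11) with $S=T\wedge R$ proves (c) for $z\in Q_{R/2}$. For other $z$, (c) is trivial. ∎

*Proof of Theorem 1.* Translate $z_0$ to the origin. By (9), $v\le CM\min(1,|y|)$ on $\Sigma$. Use (10) with $S=T\wedge\tau_K$ to obtain

$$v(z)\le CM\Big(\mathbf P_z(S>\mathbf e)+\sum_{R=1,\frac12,\frac14,\dots}R^{1/\beta}\,\mathbf P_z(\sigma_R\le S)\Big).\tag{13}$$

Since $S\le T$ and $h<1/\beta$, Lemma 1 bounds this by $CMd(z)^h$. Reflection in $y$ gives the corresponding bound for $-v$, with $1-p$ in place of $p$.

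Suppose now that $|v(z)|\le M'd(z-z')^{h'}$ for all $z$ and all $z'\in K$, where $0\le h'\le\frac12$. Apply (10) at $z$ and at $z+\zeta$, stopping when either $Z_t$ or $Z_t+\zeta$ enters $K$. One terminal value is zero, and the other is at most $M'd(\zeta)^{h'}$ in modulus. The integrals differ by at most $CM\min(1,|\zeta|)$. Hence

$$|v(z+\zeta)-v(z)|\le C(M+M')\,d(\zeta)^{h'}.\tag{14}$$

Taking $h'=h_0$ shows that $v$ is continuous, so $v=w_y$ everywhere. This proves the theorem. ∎

Next, we construct the singular tips. The following lemma says that a sufficiently thin set is as easy to avoid as the slit.

**Lemma 2** *Let $K\subset\{y\le0\}$ be closed. Suppose that $|x|^\alpha\le C|y|^{\beta(1+\eta)}$ on $K$ near the origin, for some $\eta>0$. Then, for some $\lambda\ge\max(1,r)$ and all small $s>0$,*

$$\mathbf P_{(0,s)}(\tau_K>\mathbf e_\lambda)\ge cs^\theta.$$

*Proof.* Write $z=(0,s)$, and let $K_R=K\cap(Q_{2R}\setminus Q_R)$ for small dyadic $R$.

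Let $\alpha>1$. The strong Markov property gives

$$U_\lambda(z)\le\mathbf P_z(\tau_K>\mathbf e_\lambda)+\mathbf E_z[U_\lambda(Z_{\tau_K});\ \tau_K<T].$$

On $K_R$, Lemma 1(a) gives $U_\lambda\le C(\lambda R^{1+\eta})^h$. Split the last expectation into the pieces $K_R$ with $R<R_*$ and the exterior of $Q_{R_*}$. By Lemma 1(c), it is at most

$$C(\lambda s^\beta)^h\big(R_*^{\eta h}+(\lambda R_*)^{-h}\big).$$

Choose $R_*$ small and then $\lambda$ large. By Lemma 1(b), this expression is at most $U_\lambda(z)/2$ for small $s$, and the claim follows.

Let $\alpha<1$, so that $\theta=0$. On $K_R$ we have $y\le-R^{1/\beta}$ and $|x|\le\ell$, where $\ell^\alpha=CR^{1+\eta}$. Put $t_R=R^{1+\eta/2}$. The probability that $Z^2$ travels far enough to reach $K_R$ before time $t_R$ is at most $Ct_R/R$.

After time $t_R$, the expected time that $Z^1$ spends in $[-2\ell,2\ell]$ is at most $C\ell t_R^{1-1/\alpha}$. A visit to $[-\ell,\ell]$ contributes at least $c\ell^\alpha$ in expectation. Such a visit therefore has probability at most $C(\ell^\alpha/t_R)^{1/\alpha-1}$.

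Both bounds are positive powers of $R$, and the origin is polar. Thus $Z$ hits $K\cap Q_{R_*}$ with probability at most $\frac14$ when $R_*$ is small. By (11), $\mathbf P_z(\sigma_{R_*}\le\mathbf e_\lambda)\le\frac14$ for large $\lambda$. ∎

*Proof of Theorem 2.* It suffices to consider arbitrary sequences $\varepsilon\to0$ and $\tilde f\to f_*$, and to prove the conclusions eventually. Here $M=O(\varepsilon)$ and $v\ge0$. We use $\kappa>0$ only through the following property: for some fixed $h'\in[0,\frac12]$ and some $M'\to0$ with $M'\ge M$,

$$0\le v(z)\le M'd(z-z')^{h'}\quad(z'\in K),\qquad\kappa':=\frac1\beta+h'-\frac2\alpha>0.\tag{15}$$

This holds with $h'=h$. For $\alpha>1$ it follows from Theorem 1, and for $\alpha<1$ from $|v|\le CM$.

*Step 1: the highest contact point.* Let $w^0=\mathcal L^{-1}f$. Its resolvent representation shows that $w^0(x,y)-q(x,\varepsilon y)\to0$ uniformly. Also

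$$0\le w(z)-w^0(z)\le C\,\mathbf E_ze^{-r\tau_K}.$$

If $K$ lies below the height $s'/\varepsilon$ and $s>s'$, it follows that $w(\cdot,s/\varepsilon)\to q(\cdot,s)$ uniformly.

Let $y_0$ be the supremum of $y$ over $K$. For $s>0$ we have $\inf_xq(x,s)>0$, so $\limsup\varepsilon y_0\le0$. For $s<0$ we have $q(0,s)<0$. Since $w\ge0$, the preceding limit forces $K\neq\emptyset$ and $\liminf\varepsilon y_0\ge0$. Thus $\varepsilon y_0\to0$.

Using $|w_y|\le C\varepsilon$ and letting $s\downarrow0$, we obtain $w(\cdot,y_0)\to q(\cdot,0)$ uniformly. By (6) and $w^0\le0$ on $K$, contact points with $y\ge y_0-1$ have $x=o(1)$. Hence the supremum is attained at some $(x_0,y_0)$ with $x_0\to0$. Monotonicity gives $w(x_0,y)=0$ for $y\le y_0$.

*Step 2: convexity on the highest contact line.* Let $P_t=e^{-t\mathcal H}$ and $g(t,x,y)=\partial_x^2P_tw(x,y)$ for $0<t\le1$. By semiconvexity, $g\ge-\Lambda$ for a fixed $\Lambda$. The kernel of $\partial_x^2P_t$ has integral zero, so (14) gives

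$$|g_y|\le CM't^{h'-2/\alpha}.$$

Since $\mathcal Lw=f$ in the half-plane $y>y_0$, we have there, in the sense of distributions in $y$,

$$g_t=rg-P_tf_{xx}+\mathcal Vg.$$

Fix $x$ and a nonnegative $\psi\in C_c^\infty(1,2)$ with integral 1. Define

$$\bar g(t)=\int\psi(s)\,g(t,x,y_0+t^{1/\beta}s)\,ds,\qquad J(t)=1+\Lambda+\bar g(t)\ge1.$$

Put $\delta=M't^{\kappa'}\le1$ and $\Delta(s)=g(t,x,y_0+t^{1/\beta}s)-\bar g(t)$. The bounds on $g$ give

$$|\Delta(s)|\le C\delta(1+|s|),\qquad\Delta(s)\ge-J(t).$$

Let $k_t$ be the adjoint generator of the dilated process $Z^2$, applied to $\psi$. Then $\int k_t=0$ and $|k_t(s)|\le C(1+|s|)^{-1-\beta}$, and $k_t\ge0$ outside $[1,2]$. Differentiation gives

$$J'\le CJ+\frac{C\delta}t-\frac1t\int k_t\Delta\,ds.$$

Because of the sign of $k_t$, only lower bounds on $\Delta$ are needed outside $[1,2]$. Hence

$$-\int k_t\Delta\,ds\le C\delta+C\int\frac{\min\{\delta(1+|s|),J\}}{(1+|s|)^{1+\beta}}\,ds\le C\delta^{\beta/2}J.$$

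We have proved

$$(\log J)'\le C+Ct^{-1}\big(M't^{\kappa'}\big)^{\beta/2}.\tag{16}$$

The right side is integrable at zero because $\kappa'>0$. Therefore

$$J(t)\ge J(t_1)\exp\big(-Ct_1-CM'^{\,\beta/2}\big)\qquad(0<t<t_1\le1).$$

For fixed $t_1$, Step 1 gives $\bar g(t_1)\to P_{t_1}q_{xx}(x,0)$ uniformly in $x$. Choose $t_1$ and $x_1>0$ small. Eventually $\bar g(t)\ge\frac12q_{xx}(0,0)$ for all $t<t_1$ and $|x|<x_1$. Letting $t\to0$ gives $w_{xx}(\cdot,y_0)\ge\frac12q_{xx}(0,0)$ on $(-x_1,x_1)$ in the sense of distributions. Since $x_0$ is a zero and a minimum of $w(\cdot,y_0)$,

$$w(x,y_0)\ge c(x-x_0)^2\qquad(|x|<x_1).$$

*Step 3: the shape of $K$ and the growth of $w$.* For $(x,y)\in K$ near $z_0$, integrate (15) upward from $(x,y)$. This gives

$$c(x-x_0)^2\le w(x,y_0)\le M'(y_0-y)^{1+\beta h'}.$$

Translate $z_0$ to the origin. Lemma 2 applies with $\eta=\alpha\kappa'/2$. From here on, constants may depend on $f$. Since $f_y\ge c$ on $Q_1$, (11) and Lemma 2 give

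$$v(0,s)\ge c\,\mathbf E_{(0,s)}[\tau_K\wedge\sigma_1\wedge\mathbf e_\lambda]\ge c\,\mathbf P_{(0,s)}(\tau_K>\mathbf e_\lambda)\ge cs^\theta.\tag{17}$$

Integrating (17), and (15) with $h'=h$, proves (7). ∎

We now show that the threshold is exact.

*Proof of necessity in Theorem 3.* Suppose that $\kappa\ge0$ and that (8) holds. Since $v$ is bounded, we may decrease $\eta$ so that $h+\eta\le\frac12$. Take $f=f_*(x,\varepsilon y)$ with $f_*$ as in (6). The geometric mean of (5) and (8) gives (15) with $h'=h+\eta/2$ and $M'=C\sqrt\varepsilon$. Steps 1–3 then give (17) for small $\varepsilon$, which contradicts (8). ∎

For sufficiency, assume $\alpha>1$, $\kappa<0$, $\|f\|_{C^2}\le1$ and $z_0=0$. Fix $D$ with

$$\frac1\beta+h<D<\frac2\alpha.$$

Put $R_j=2^{-j}$ and $\mu(R)=\sup_{Q_R}w$. Call $j\ge1$ a *record* if $\mu(R_j)R_j^{-D}$ is at least 1 and at least $\mu(R_i)R_i^{-D}$ for every integer $i<j$. Let $N_j$ be the number of records up to $j$. The quantity $\max\{1,\sup_{i\le j}\mu(R_i)R_i^{-D}\}$ increases only at records, and then by a factor of at most $2^D$. Therefore

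$$\mu(R_j)\le C\,2^{DN_j}R_j^D.\tag{18}$$

**Lemma 3** *There are a dyadic $L\ge2$, a number $\delta\in(0,1)$ and an index $j_0$, all independent of $f$, such that $|K\cap Q_{LR_j}|\ge\delta|Q_{LR_j}|$ for every record $j\ge j_0$.*

*Proof.* Suppose not. Then there are solutions and record scales $R\to0$ for which the functions

$$w_k(x,y)=w(R^{1/\alpha}x,R^{1/\beta}y)/\mu(R)$$

have contact sets $K_k$ whose measure tends to zero in every bounded set. By the record property,

$$0\le w_k\le C(1+d)^D,\qquad w_k(0)=0,\qquad\sup_{Q_1}w_k=1,\qquad D^2w_k\ge-CR^{2/\alpha-D}I.$$

For $\rho\ge1$, we have $|\partial_xw_k|\le C\rho^{D-1/\alpha}$ and $|\partial_yw_k|\le C\rho^{D-1/\beta}$ on $Q_\rho$. When $\rho R\le1$, this follows from semiconvexity of $w$ in each variable. When $\rho R>1$, it follows from the Lipschitz bound on $w$. Thus

$$|\nabla w_k|\le C(1+d)^\gamma,\qquad\gamma=D-\frac1\alpha<\frac1\alpha<1.$$

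A subsequence converges locally uniformly to a convex function $w_\infty\ge0$ with $w_\infty(0)=0$ and $w_\infty\not\equiv0$. The gradients converge almost everywhere.

Let $\mathcal G_k$ be the generator of the dilated process. Then $\mathcal G_kw_k=\varphi_k-m_k$, where $m_k\ge0$ is supported on $K_k$ and $|\nabla\varphi_k|\le CR^{1+1/\alpha-D}\to0$.

Split $\mathcal G_k$ into jumps longer than 1 and a remainder. Since $\gamma<1$, the long jumps contribute functions that are locally Lipschitz, uniformly in $k$. The remainder, applied to $w_k$, is bounded as a distribution. By semiconvexity it is also locally bounded below, so it is a locally bounded measure.

Consequently $m_k=c_k+n_k$, where $c_k$ is constant and, locally and uniformly in $k$, the measure $n_k$ has bounded variation and satisfies $n_k\le C$. Since $m_k=0$ on $Q_1\setminus K_k$, the constants $c_k$ are bounded. Hence $0\le m_k\le C\mathbf 1_{K_k}$ locally, and $m_k\to0$.

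It follows that $\mathcal G_\infty\nabla w_\infty=0$ in $\mathbf R^2$, where $\mathcal G_\infty$ is the driftless generator. Let $u$ be a mollified component of $\nabla w_\infty$. Then $u=e^{t\mathcal G_\infty}u$. Differentiating the product density gives $|\nabla u(z)|\le C_zt^{\gamma-1/\alpha}\to0$ as $t\to\infty$. So $w_\infty$ is affine. Being nonnegative and zero at the origin, it vanishes identically, a contradiction. ∎

**Lemma 4** *Let $S=T\wedge\tau_K$ and $G(z)=\mathbf P_z(S>\mathbf e)$. There is $c_1\in(0,1)$ such that $G\le CR_j^h\,2^{-c_1N_j}$ on $Q_{R_j}$.*

*Proof.* Write $U=U_1$ and $\omega_j=\sup_{Q_{R_j}\setminus\Sigma}G/U$. These numbers are nonincreasing and at most 1. By Lemma 1(a), it suffices to prove $\omega_j\le C2^{-c_1N_j}$.

Let $j$ be a large record and put $\rho=LR_j$. Put $\rho'=L'\rho$, where $L'$ is dyadic and $[-7,7]^2\subset Q_{L'}$. For $z\in Q_{R_j}\setminus\Sigma$, define

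$$\pi(z)=\rho^{-1}\mathbf E_z[T\wedge\sigma_\rho\wedge\mathbf e].$$

By (11) and the strong Markov property,

$$\mathbf E_z[T\wedge\sigma_{\rho'}\wedge\mathbf e]\le C\rho\,\pi(z).\tag{19}$$

Consider the event $\mathcal E=\{\tau_K<\sigma_{\rho'}\wedge\mathbf e,\ T>\mathbf e\}$. We claim that

$$\mathbf P_z(\mathcal E)\ge c\rho^h\pi(z).\tag{20}$$

We use the following support property [15]. A one-dimensional stable process that is symmetric, or has order greater than 1, stays arbitrarily close to any given linear path on a finite time interval with positive probability. By independence and the Markov property, $Z$ can follow any polygonal path in the same way. A finite covering makes the probability uniform over compact families of paths and bounded drifts.

Dilate so that $Q_\rho$ becomes $Q_1$, and consider the following successive moves.

1. The process leaves $Q_1$ before $T\wedge\mathbf e$ by a horizontal jump of length between 3 and 4. By the compensation formula, this has probability at least $c\pi(z)$.

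2. The set $E=K\cap Q_1\cap\{|x|\ge\delta/2\}$ has measure at least $\delta|Q_1|/2$. For small $t$, it therefore has density at least $\delta/8$ in some translate of $Q_t$. The process follows a polygonal path into that translate, passing above the origin and keeping away from $\Sigma$.

3. From that translate, the process is in $E$ after time $t$ with probability at least $c\delta$, where $c$ does not depend on $t$. It moves farther than $\delta/4$ during this time with probability at most $C_\delta t$. Fixing $t$ small, it visits $E$ without meeting $\Sigma$ with probability bounded below.

4. The process follows a path away from $\Sigma$ into a small neighborhood of $(0,2)$. By (12) and independence, with probability bounded below $Z^1$ then hits zero within unit time while $Z^2$ stays above 1.

Moves 2–4 take bounded dilated time and have joint probability bounded below. The visit to $E$ occurs before the process leaves $Q_{L'}$. In the original units, Lemma 1(b) gives probability at least $c\rho^h$ of avoiding $\Sigma$ afterwards until $\mathbf e$. This proves (20).

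For $2^{n+1}\rho'\le1$ with $n\ge0$, let $\mathcal E_n$ be the event that $\sigma_{\rho'}<S\wedge\mathbf e$, that $Z_{\sigma_{\rho'}}\in Q_{2^{n+1}\rho'}\setminus Q_{2^n\rho'}$, and that $T>\mathbf e$. By (11), (19) and Lemma 1(a),

$$\mathbf P_z(\mathcal E_n)\le C2^{-n(1-h)}\rho^h\pi(z).$$

The probability that $\mathbf e<T\wedge\sigma_{\rho'}$, or that the process leaves $Q_1$ by time $T\wedge\sigma_{\rho'}\wedge\mathbf e$, is at most $C\rho\pi(z)$. The bound for $\mathcal E_n$ also holds with $T$ in place of $S$. Summing gives $U(z)\le C\rho^h\pi(z)$, and (20) gives the reverse inequality.

Put $p_n=\mathbf P_z(\mathcal E_n)/U(z)$. The events $\mathcal E$ and $\mathcal E_n$ are disjoint subsets of $\{T>\mathbf e\}$. Hence

$$p_n\le C2^{-n(1-h)},\qquad\sum_np_n\le1-c.$$

With $n_0=\log_2(2LL')$, the strong Markov property at $\sigma_{\rho'}$ gives

$$\frac{G(z)}{U(z)}\le CR_j^{1-h}+\sum_np_n\,\omega_{j-n-n_0}.$$

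Choose $c_1<1-h$ so small that $\sum_np_n2^{c_1(n+n_0)}\le1-c/2$ for all such sequences $p_n$. We have $N_{j-n-n_0}\ge N_j-n-n_0$ and $N_j\le j$. The bound $\omega_j\le C2^{-c_1N_j}$ now follows by induction, using $\omega_j\le\omega_{j-1}$ when $j$ is not a record. ∎

*Proof of sufficiency in Theorem 3.* Choose $c_2\in(0,1)$ with $D(1-c_2)>1/\beta+h$. Let $j$ be large and $z\in Q_{R_j/4}$.

If $N_j<c_2j$, use (18) and (9) with $s=R_j^{1/\beta}/2$. This gives

$$v(z)\le CR_j^{D(1-c_2)-1/\beta}+CR_j^{1/\beta}.$$

Both exponents exceed $h$.

If $N_j\ge c_2j$, Lemma 4 gives $G(z)\le CR_j^{h+\eta_1}$ with $\eta_1=c_1c_2$. In (13), use Lemma 1(c) for $R\le R_j^{\eta_1/2}$. For larger $R$, (11) and $\mathbf E_z[S\wedge\mathbf e]=G(z)$ give $\mathbf P_z(\sigma_R\le S)\le CG(z)/R$. Hence

$$v(z)\le CR_j^{h+\eta_1(1/\beta-h)/2}+CR_j^{h+\eta_1/2}.$$

Again both exponents exceed $h$. Since $v$ is bounded, (8) follows. ∎

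*Proof of Theorem 4.* Here $p=\frac12$, and the hypotheses say exactly that $\kappa>0$. The regularity in $y$ follows from Theorem 1 or from the Lipschitz bound. Its sharpness follows from Theorem 2.

For the regularity in $x$, put $\phi(y)=w(x+\xi,y)-w(x,y)$. Then $|\phi|\le C|\xi|$, and the second differences of $\phi$ with step $s$ are $O(|s|^{1+\theta})$. Note that $1+\theta>\beta$. Splitting the integral for $\mathcal V\phi$ at $|s|=|\xi|^{1/(1+\theta)}$ gives

$$|\mathcal V\phi|\le C|\xi|^\gamma,\qquad\gamma=1-\frac\beta{1+\theta}>1-\frac\alpha2.$$

The last inequality is equivalent to $\kappa>0$. The function $\mathcal Vw$ is bounded and continuous. Thus each $w(\cdot,y)$ solves the one-dimensional obstacle problem for $(-\partial_x^2)^{\alpha/2}$, with right-hand side $f-rw-\mathcal Vw$ bounded in $C^\gamma$.

By the optimal regularity theorem in [5], a bounded solution of the obstacle problem for $(-\Delta)^s$, with zero obstacle and right-hand side in $C^\gamma$ for some $\gamma>1-s$, has a corresponding $C^{1+s}$ bound. This gives the claim in $x$.

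For sharpness in $x$, take $f=\tanh x$. Then $K=\{x\le x_0\}$ for some $x_0$. The argument of (17), with the classical half-line survival estimate [3, Chapter VIII], gives $w_x(x_0+s,y)\ge cs^{\alpha/2}$. ∎

Finally, we return to the fractional Black–Scholes model of [16], with $1<\beta\le\alpha<2$. Its spatial operator has left-sided fractional derivatives and drifts, so it is covered by $\chi_1=\chi_2=-1$.

In the upward direction, $p=1-1/\beta$ and $\kappa=1-(3-1/\beta)/\alpha<0$. In the downward direction, reflection gives

$$p=\frac1\beta,\qquad\theta=1-\frac1\alpha,\qquad\kappa=\frac{2(\alpha-\beta)-1}{\alpha\beta}.$$

Hence every solution of (2) satisfies

$$w(x_0,y_0-s)\le Cs^{2-1/\alpha}\qquad((x_0,y_0)\in K,\ s>0).$$

If $\alpha-\beta<\frac12$, Theorem 3 shows that this rate is never attained. If $\alpha-\beta>\frac12$, it is attained at the lowest point of the exercise region for all the reflected data of Theorem 2, and the region has no interior tangent disc there. For those data, solutions of (1) that converge pointwise to $w$ cannot satisfy a mesh-independent Hölder bound of order greater than $2-1/\alpha$ in the second index.
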